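# Random Local Improvement in the Social Query Model Takes exp(Θ̃(√n)) Steps in the Worst Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Social Query Model (SQM) for decentralized search, one routing policy is optimal for all nodes, and nodes that keep making profitable changes of next hop eventually reach it. Banerjee and Basu left open how long this takes. We show that if a random node tests a random neighbor in each step, the worst-case expected time on $n$ nodes lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$. The upper bound holds for every deterministic Markov decision process with polynomially many actions and arbitrary action-dependent discount factors below one. The same two bounds hold for the Random-Edge simplex rule on this class, so its worst case is subexponential with exponent exactly $1/2$. If the nodes instead take turns in a worst-case fixed order, $2^{\Omega(n)}$ passes can be needed. The lower bounds use at most two neighbors per node, two experts, and discount factors exponentially close to one. Throughout the slow run, every node's chance of an answer stays near $0$, although the optimum is near $1$.

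## 1. INTRODUCTION

Decentralized search asks how nodes can route a query to someone who can answer it without using a central index [11]. The Social Query Model of Banerjee and Basu [2] lets nodes differ in expertise and in their willingness to respond. Its main theorem is that there is a *social policy*: one choice of next hops that maximizes every node's probability of a correct answer.

An equilibrium describes a social network only if the participants can get there. Banerjee and Basu consider the natural process, in which nodes repeatedly check whether changing their own next hop would help. They observe that its convergence time is unclear, and turn to value iteration instead [2, Section 3.2].

The question matters beyond search. An SQM is a deterministic Markov decision process (DMDP), and each profitable change is a simplex pivot. Always making the change of largest gain takes polynomially many steps [15], but it requires a comparison across the whole network. Letting all nodes move in lockstep can take exponentially many steps, as Zhong and Ye recently proved [18]. Independent participants neither compare gains globally nor move in lockstep. The standard model for them is random order, which corresponds to the Random-Edge pivot rule. To our knowledge, neither a superpolynomial lower bound nor a subexponential upper bound was known for that rule on general DMDPs.

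In this paper, we prove both, and they match up to a logarithmic factor in the exponent. Random trials converge in $2^{O(\sqrt n\log n)}$ expected steps on every SQM with discount factors below one. More generally, mixing an inverse-polynomial fraction of random trials into any improvement rule gives the same bound. Conversely, random trials can need $2^{\Omega(\sqrt n)}$ steps to give any node a non-negligible chance of an answer. The same construction gives $2^{\Omega(n)}$ passes for a worst-case fixed order. Thus randomizing the order provably helps, but it does not make convergence polynomial.

Section 2 defines the dynamics. Sections 3 and 4 present the upper and lower bounds. Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix.

## 2. THE MODEL AND ITS DYNAMICS

The network is a directed graph with $n\ge2$ nodes and $m$ edges, in which every node has an outgoing edge. Node $i$ has expertise $e_i$ and correctness $w_i$, and edge $(i,j)$ has response rate $r_{ij}$, all in $[0,1]$. An *expert* is a node with $e_i>0$. A *policy* selects one outgoing edge at each node. If $i$ forwards to $j$, its probability of a correct answer satisfies
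$$P_i=w_ie_i+(1-e_i)r_{ij}P_j .$$
As in [2], we assume $\lambda=\max_{(i,j)}(1-e_i)r_{ij}<1$.

This is a special case of a DMDP, in which each edge $a=(i,j)$ carries a map $f_a(y)=c_a+\gamma_ay$ with real $c_a$ and $0\le\gamma_a<1$. For a walk $W=a_1\cdots a_s$, let $f_W=f_{a_1}\circ\cdots\circ f_{a_s}$, and let $\gamma(W)$ be its slope. The *value* of an infinite walk is the limit of $f_W(0)$ over its prefixes $W$. The *route* from $i$ is the infinite walk that follows the policy, and $P_i$ is its value.

An edge $a=(i,j)$ is *improving* if $f_a(P_j)>P_i$. Node $i$ *prefers* $a=(i,j)$ to $a'=(i,j')$ if $f_a(P_j)>f_{a'}(P_{j'})$. The following facts are standard [16].

**Proposition 1** *(a) If some nodes switch to improving edges, no value decreases, and a node that switches to $a=(i,j)$ gets value at least the old $f_a(P_j)$. A single switch raises the switching node's value only if the edge is improving. (b) If no edge of an infinite walk from $i$ is improving, the walk has value at most $P_i$.*

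A policy with no improving edge is therefore optimal for all nodes. In an SQM it is a social policy.

**Definition 1** In each step of an *improvement process*, some nodes, possibly none, switch to improving edges. The process is *$p$-noisy* if, given the past, each improving edge has probability at least $p$ of being the only switch made in the next step.

There are three main examples.

(i) **Random trials:** A uniformly random node tests a uniformly random neighbor and switches if it gains. In an SQM, $p\ge1/n^2$.

(ii) **Random-Edge:** A uniformly random improving edge is adopted. Here $p\ge1/m$.

(iii) **Any rule with noise:** Each step is a Random-Edge step with probability $\epsilon$, and otherwise an arbitrary improvement step. Here $p\ge\epsilon/m$.

When nodes have at most two neighbors, better responses and best responses coincide, and only the timing matters.

**Definition 2** A *schedule* specifies the set of *active* nodes in each step. Every active node whose other edge is improving switches to it. A *pass* activates each node once, one node per step. A schedule is *$q$-random* if the active sets are independent and identically distributed, and each node is active with probability $q>0$.

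## 3. A SUBEXPONENTIAL UPPER BOUND

**Theorem 1** *On any DMDP, and hence on any SQM with $\lambda<1$, a $p$-noisy process started from any policy reaches an optimal policy in an expected number of steps that is*
$$O\!\left(m^3n^7p^{-1}(n/p)^{\lceil\sqrt n\rceil}\right).$$

The idea is to describe a cycle by every $\sqrt n$-th node on it. There are only $n^{O(\sqrt n)}$ such descriptions. Whenever a cycle appears, some $\sqrt n$ specific switches make substantial progress for its description, and noise occasionally supplies exactly those switches.

### 3.1 Sweeps

A *sweep* that starts with values $P$ is the shortest run of steps after which the values $P'$ satisfy $P'_i\ge f_a(P_j)$ for all edges $a=(i,j)$. A step *creates* a cycle if the cycle belongs to the policy after the step but not before it.

**Lemma 1** *(a) Given the past, a sweep has expected length at most $m/p$. (b) If $s$ consecutive sweeps lead from $P$ to $P'$, then $P'_i\ge f_W(P_j)$ for every walk $W$ from $i$ to $j$ with at most $s$ edges. (c) If $n$ consecutive sweeps create no cycle, they end in an optimal policy.*

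### 3.2 Types of Cycles

Let $h=\lceil\sqrt n\rceil$. Write a cycle as $v_0,v_1,\dots,v_l=v_0$, starting with an edge $a_0$ of smallest discount factor, with ties broken by a fixed order. Its *checkpoints* are the positions $t<l$ divisible by $h$. Its *type* consists of $a_0$, the length $l$, and the nodes at the checkpoints. There are at most $mn^{h+1}$ types.

Fix a type and let $\tau=1-\gamma_{a_0}$. A closed walk of length $l$ *fits* the type if it starts with $a_0$, has the prescribed nodes at the checkpoints, and uses only edges with $\gamma_a\ge\gamma_{a_0}$. Every fitting walk satisfies
$$\tau\le1-\gamma(W)\le n\tau. \tag{3.1}$$

The *layered DMDP* of the type has a state $(t,u)$, with $t$ taken modulo $l$, whenever some fitting walk has node $u$ in position $t$. It has an action $(t,a)$, carrying the map $f_a$, whenever some fitting walk has edge $a$ in position $t$. There are at most $n^2$ states and $nm$ actions. Each checkpoint layer has a single state, and every walk once around the layers from layer $0$ fits the type.

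Let $Y$ be the optimal values of the layered DMDP. The *slack* of an action $(t,a)$ with $a=(u,u')$ is $Y(t,u)-f_a(Y(t+1,u'))\ge0$. Define
$$\operatorname{gap}(t,u)=Y(t,u)-P_u,\qquad \Phi=\sum_{t\text{ a checkpoint}}\max\{\operatorname{gap}(t,v_t),0\}.$$
Slacks are constants. The gaps and $\Phi$ never increase during the process.

**Lemma 2** *(a) Suppose the policy contains a cycle of this type, whose actions have slacks $\sigma_0,\dots,\sigma_{l-1}$ with maximum $\sigma$. Then $\sigma_t/(n\tau)\le\operatorname{gap}(t,v_t)\le n\sigma/\tau$ for all $t$. (b) After any $n$ consecutive sweeps, every gap is at most the value that $\Phi$ had before them.*

**Lemma 3** *If the policy contains a cycle of this type, then some sequence of at most $h$ single improving switches multiplies $\Phi$ by at most $1-n^{-3}$.*

By Lemma 2, polynomially many of these lucky sequences permanently eliminate an action from cycles of the type. Theorem 1 follows by counting types and actions.

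## 4. LOWER BOUNDS

**Theorem 2** *For all large $n$ and in each setting below, there is an $n$-node SQM with $\lambda<1$, at most two neighbors per node, two experts, and rational parameters of polynomial length, together with an initial policy and an integer $k$, with the following property. The social policy gives every node probability at least $1-2^{-k}$. Yet the process changes its policy at least $2^{k-2}$ times while every node has probability at most $2^{2-k}$.*

*(i) The schedule repeats one suitably chosen pass. Here $k=\Theta(n)$, and the slow run lasts at least $2^{k-2}$ passes.*

*(ii) The schedule is any $q$-random schedule. Here $k=\Theta(\sqrt n)$, and with probability at least $1-2^{-k}$ the slow run occurs and lasts at least $2^{k-2}/q$ steps.*

*(iii) The schedule is any sequence of passes fixed in advance, and the nodes are labeled uniformly at random. Here $k=\Theta(\sqrt n)$, and with probability at least $1-2^{-k}$ the slow run occurs and lasts at least $2^{k-2}$ passes.*

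*The same bounds on the time to reach an optimal policy hold for DMDPs with at most two actions per state and one common discount factor.*

**Corollary 1** *The worst-case expected number of random trials on $n$-node SQMs with $\lambda<1$ lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$. So does the worst-case expected number of Random-Edge pivots on $n$-state DMDPs with between $2n$ and $n^{O(1)}$ actions allowed.*

Part (i) is tight up to the constant in the exponent, since such a network has at most $2^n$ policies. Each sweep shrinks the distance to the optimal values by a factor $\lambda$, so these examples necessarily have $\lambda$ exponentially close to one.

The network has two identical halves, which take turns holding the best cycle. That cycle passes through long paths, called lanes, which spell a number $N$. The other half reads $N$ and prepares the lanes that spell $N+1$. All remaining lanes are left broken, and a broken lane can repair itself only one node at a time from its far end. The cycle for $N+1$ therefore forms before any better one.

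### 4.1 The Counter

Let $k$ be a large power of two. Let $\beta_j(N)$ be bit $j$ of $N$, and let $\nu(N)$ be the number of trailing ones of $N$. Set $\phi_j(N)=1$ if $\nu(N-1)\ge j$, and $\phi_j(N)=0$ otherwise. Thus $\phi_j(N)$ records whether bit $j$ changes between $N-1$ and $N$.

Lanes are grouped in stages $0,\dots,k$. Stage $j<k$ has lanes $(j,\beta,\phi)$ with $\beta,\phi\in\{0,1\}$, except that stage $0$ has only the two lanes with $\phi=1$. Stage $k$ has lanes $(k,\nu)$ for $0\le\nu<k$. For $1\le N\le2^{k-1}$, the *$N$-lanes* are the lanes $(j,\beta_j(N),\phi_j(N))$ and $(k,\nu(N))$, one per stage.

Each lane $\ell$ has a *veto set* $V(\ell)$ of lanes.

- $V(j,\beta,\phi)$ contains the stage-$j$ lanes whose bit differs from $\beta\oplus\phi$. It also contains the lanes $(k,\nu)$ with $\nu<j$ if $\phi=1$, or with $\nu\ge j$ if $\phi=0$.
- $V(k,\nu)$ contains the lanes $(j,\beta,\phi)$ with $j\le\nu$ for which $\beta$ differs from bit $j$ of $(2^\nu-2)\bmod2^{\nu+1}$.

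Note that $\nu(N+1)=\nu$ exactly when $N\equiv2^\nu-2\pmod{2^{\nu+1}}$. Hence, for $1\le N<2^{k-1}$,
$$\ell\text{ is an }(N+1)\text{-lane}\iff V(\ell)\text{ contains no }N\text{-lane}. \tag{4.1}$$

### 4.2 The Network

Fix positive integers $K\le18$ and $B=O(k)$, and put
$$D=3KB,\quad G=7K^2B,\quad R=17K^2,\quad L=3RKB,\quad \Lambda=3L .$$

A *line* is a directed path that continues from its last node to a node called its *end*. The edges of this path are *forward* edges. Every node of a line has one other edge, its *exit*, and is *open* when it uses that edge. The first node of a line is its *head*.

Edges have integer *costs*, which are zero unless stated. Each half has the following parts, where a bar denotes the other half.

1. **Expert.** A node $z$, with a single edge to $g_1$.
2. **Gate.** A line $g_1,\dots,g_G$ with end $J_0$. The exit of $g_i$ leads to $g_i'$ on a path $g_1'\to\cdots\to g_G'\to\bar z$. The last edge of this path costs $(k+5)\Lambda$.
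3. **Trees.** For each stage $j$, a complete binary tree directed away from its root $J_j$, whose leaves are the heads of the stage-$j$ lanes. Put $J_{k+1}=z$.
4. **Lanes.** A lane $\ell$ of stage $j$ is a line $s_1,t_1,\dots,s_L,t_L$ with end $J_{j+1}$. The exit of $s_i$ leads to $o_\ell$ and costs $(j+3)\Lambda+i$. The exit of $t_i$ leads to $o_*$ and costs $(j+4)\Lambda-i$.
5. **Veto wires.** For each lane $\ell$, a line of $D$ nodes with head $o_\ell$ and end $y_\ell$. The exit of its $i$-th node leads to $z$ and costs $2\Lambda+i$.
6. **Common wire.** A line of $D$ nodes with head $o_*$ and end $\bar z$. The exit of its $i$-th node leads to $\bar o_*$ and costs $2\Lambda+i$.
7. **OR nodes.** An acyclic network of out-degree at most two that contains the nodes $y_\ell$. From $y_\ell$ it leads to exactly the heads of the lanes $V(\ell)$ in the other half.

Only $O(k)$ OR nodes are needed. Each veto set is a union of $O(1)$ single lanes and one prefix or suffix of one of two lists: the stage-$k$ lanes, and the lanes $(j,0,\phi)$ with $1\le j<k$ in order of $j$. All prefixes and suffixes of these lists can be built by chains. The network thus has $\Theta(Bk)$ nodes. We may pad it with $O(Bk)$ nodes that each have a single edge to an expert, and we write $n$ for the total.

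The *track* of a half consists of its expert, gate, trees and lanes. A *ring* is a cycle within a track. It passes through the expert, the gate and one lane per stage, and all rings have the same length. Rings are exactly the cycles of cost zero. The *number* of a ring is $\sum\beta2^j$ over its lanes $(j,\beta,\phi)$. Let $C(N)$ denote the ring through the $N$-lanes, which has number $N$.

A policy is *proper* if all its cycles are rings. A *lasso* is a walk that follows at most $n$ edges and then circles a ring forever. With $\Gamma=n(k+6)\Lambda$, its *rank* is
$$\Gamma\cdot(\text{number of its ring})-(\text{its total cost}).$$
Under a proper policy, $\rho(v)$ denotes the rank of the route from $v$.

**Lemma 4** *For large $k$, the network can be given rational parameters of polynomial length, either as an SQM with two experts and $\lambda<1$ or as a DMDP with a common discount factor, so that the following hold.*

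*(P1) Of two lassos, one with higher rank has higher value.*

*(P2) Under a proper policy, a gate node prefers its exit whenever a later node of its gate is open.*

*(P3) Under a proper policy, suppose the route from $J_0$ reaches $z$ along the track, through the lanes of a ring with number $M$. Suppose also that $\bar z$ lies on a cycle of the policy with number greater than $M$. Then every node of this half's gate prefers its exit.*

*In the SQM, every node has optimal value at least $1-2^{-k}$, and lassos whose ring has number at most $2^{k-1}$ have value at most $2^{2-k}$.*

### 4.3 Timing

The *stops* of a line are all its nodes if it is a gate or a wire, and the nodes $s_i$ if it is a lane. Gates and wires are always called *safe*. A lane $\ell$ is *safe* when $\rho(o_\ell)\ge\rho(o_*)$ in its half.

The *fast sequence* $F$ first lists all OR nodes in reverse topological order. Then, for each half and for $j=k,\dots,0$, it lists the last nodes $t_L$ of the stage-$j$ lanes, followed by the internal nodes of the stage-$j$ tree from the bottom up. Its length is $O(k)$, independently of $B$ and $K$.

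Divide a schedule into consecutive *rounds*. A round *contains* a sequence of nodes if they are active at strictly increasing steps of that round.

**Definition 3** A round is *regular* if it has both of these properties.

(R1) It contains $F$, and it contains every $B$ consecutive nodes of a line in backward order.

(R2) It contains no $KB+1$ consecutive stops of a line in backward order.

**Lemma 5** *Suppose a line is safe before each step of an interval that meets at most $r$ rounds, all regular, and the policy at the start is proper. If the first $u$ stops are open at the start, then the first $u-rKB$ stops stay open throughout.*

Call a lane *idle* if it is not on a cycle of the policy. A proper policy is at *level $N$* if its halves can be named $T$ and $S$ so that the following hold.

(C1) Its cycles are $C(N)$ in $T$ and $C(N-1)$ in $S$.

(C2) The first $2L/3$ stops of every idle lane of $T$ are open, as are the first $L/3$ stops of every idle lane of $S$.

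(C3) All nodes of the common wire of $T$ point forward. For each idle lane $\ell$ of $T$, the route from $y_\ell$ leads through OR nodes to the head of an $(N-1)$-lane of $S$.

(C4) All wire nodes of $S$ are open.

**Lemma 6** *Let $2\le N<2^{k-1}$, and suppose all rounds are regular. From level $N$, the next step that creates a cycle produces a policy at level $N+1$. The steps up to and including it contain a whole round and meet at most $R$ rounds.*

Theorem 2 follows by iterating Lemma 6. A chosen fixed order is regular with $B=1$. A random order is regular for exponentially many rounds when $B=\Theta(k)$, which gives $n=\Theta(k^2)$.

## 5. APPLICATIONS AND RELATED WORK

The policies of a DMDP are the vertices of its linear program, and single improving switches are simplex pivots. Post and Ye [15] proved that the largest-gain rule is strongly polynomial on DMDPs. We borrow two devices from them and from Ye [17]: classifying a cycle by its dominant discount factor, and eliminating actions of large slack. Cutting long cycles at a sparse set of nodes is familiar from shortest-path algorithms, and Karczmarz [10] uses it for DMDPs.

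The earlier general upper bounds that apply to Random-Edge here are exponential. With two actions per state, they include $O(1.8^n)$ for abstract cubes [8], and $\mathrm{poly}(n)\cdot1.619^n$ for every improvement rule on DMDPs with a common discount factor [7]. Mukherjee and Kalyanakrishnan [14] give a subexponential bound for Howard's rule, but it requires rewards of small bit length. Subexponential bounds for general linear programs are known for the recursive Random-Facet rule [9, 13]. Theorem 1 gives such a bound for a memoryless local rule on DMDPs.

Friedmann, Hansen and Zwick [6] proved a $2^{\Omega(n^{1/4})}$ lower bound for Random-Edge, and Avis and Friedmann [1] proved an exponential one for Cunningham's round-robin rule. Both use MDPs with random transitions, which the SQM lacks. Binary counters driven by cycles that are slow to close come from Friedmann [5], Fearnley [3] and [6]. Simulating circuits by policy iteration appears in [4]. Our construction is in this tradition.

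The closest result for DMDPs is that of Zhong and Ye [18], who prove a $2^{\Omega(n)}$ bound for Howard's synchronous rule. For that schedule, which is the case $q=1$, their bound is stronger than ours. Theorem 2 shows that slow convergence persists without synchrony. Its case $q=1/2$ covers the randomized policy iteration of Mansour and Singh [12]. Theorem 1 shows that a little noise makes Howard's rule subexponential on every DMDP with polynomially many actions.

## 6. CONCLUSIONS AND FUTURE WORK

Selfish improvement always reaches the social policy, and we have determined its worst-case time under random trials up to a logarithmic factor in the exponent. The obstacle is timing: a slightly better cycle keeps forming just before a much better one can.

Several questions remain. The factor $\log n$ between the exponents is open. Theorem 1 does not cover noiseless best responses in random order when nodes have three or more neighbors. Finally, our lower bounds need long horizons and finely tuned parameters, and they make no prediction about typical networks.

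## APPENDIX

### Proof of Proposition 1

The new values $P'$ are the fixed point of the new policy's one-step operator $\mathcal T$, which is a monotone contraction. Improving switches give $\mathcal TP\ge P$, so $P'\ge\mathcal TP$. A non-improving switch gives $\mathcal TP\le P$, so $P'\le P$.

For (b), induction gives $f_W(P_j)\le P_i$ for each prefix $W$ ending at a node $j$. Let the length of $W$ tend to infinity. □

### Proof of Lemma 1

(a) An edge that still violates the defining inequality is improving, because values never decrease. Switching to it satisfies the inequality permanently. So each step settles another edge with probability at least $p$.

(b) This follows by induction on $s$ and the monotonicity of the maps $f_a$.

(c) Every cycle of the final policy was present throughout, so the values on it never changed. Every final route reaches such a cycle within $n-1$ edges. By (b), the final values were already attained after $n-1$ sweeps. The last sweep therefore changes no value, which means that no edge is improving. □

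### Proof of Lemma 2

(a) Let $\gamma_t$ be the discount factor at position $t$ of the cycle $C$. Then
$$\operatorname{gap}(t,v_t)=\sigma_t+\gamma_t\operatorname{gap}(t+1,v_{t+1}).$$
Going once around $C$ expresses $(1-\gamma(C))\operatorname{gap}(t,v_t)$ as a sum of $l\le n$ terms in $[0,\sigma]$, the first of which is $\sigma_t$. Apply (3.1).

(b) From $(t,u)$, an optimal layered policy reaches a checkpoint state $(t',v)$ along a walk $W$ with at most $n$ edges. Thus $Y(t,u)=f_W(Y(t',v))$. By Lemma 1(b), the new gap at $(t,u)$ is at most $\gamma(W)$ times the old gap at $(t',v)$, which is at most the old $\Phi$. □

### Proof of Lemma 3

Assume $\Phi>0$. Let $C$ be the cycle, let $x_s$ be its checkpoint nodes in cyclic order, and let $G_s$ be their gaps. By Lemma 2(a), $G_s\ge0$.

An optimal layered policy contains a fitting walk $W^*$. Cut it at the checkpoints into walks $W_s$ from $x_s$ to $x_{s+1}$, each with at most $h$ edges. Put $\Delta_s=f_{W_s}(P_{x_{s+1}})-P_{x_s}$ and $\Delta=\max_s\Delta_s$. Then $G_s=\Delta_s+\gamma(W_s)G_{s+1}$. Going once around and using (3.1) gives $\Delta>0$ and $G_s\le n\Delta/\tau$. Hence $\Phi\le n^2\Delta/\tau$.

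Choose $s$ with $\Delta_s=\Delta$. Let $W'$ be the closed walk that follows $W_s$ and then returns to $x_s$ along $C$. Up to rotation it fits the type, and $f_{W'}(P_{x_s})=P_{x_s}+\Delta$. Its fixed point $\xi$ therefore satisfies
$$\xi-P_{x_s}=\frac{\Delta}{1-\gamma(W')}\ge\frac{\Delta}{n\tau}\ge\frac{\Phi}{n^3}.$$
Also $\xi-P_{x_s}\le G_s$, since $W'$ is available in the layered DMDP.

Consider the sub-DMDP consisting of the current policy and the edges of $W_s$, and let $\pi^\circ$ be optimal in it. Then $\pi^\circ$ differs from the current policy in at most $h$ nodes, and it gives $x_s$ value at least $\xi$.

While some edge of $\pi^\circ$ is improving, switch to it. Only those $h$ nodes can switch, each at most once. At the end, Proposition 1(b) shows that all values are at least those of $\pi^\circ$. The term of $\Phi$ for $x_s$ has dropped by at least $\Phi/n^3$, and no term has increased. □

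### Proof of Theorem 1

We divide the run into *epochs* and waiting periods. A waiting period ends when a step creates a cycle or the policy is optimal. If a cycle is created, we select one such cycle, and an epoch of its type begins. The epoch consists of $h$ steps followed by $n$ sweeps, and a new waiting period follows it. By Lemma 1, an epoch and the following wait have conditional expected length at most $h+2nm/p$. The initial wait has expected length at most $nm/p$.

Fix a type. First consider epochs whose cycle has all slacks zero. By Lemma 2(a), all gaps on the cycle are zero. The cycle contains a node that has just switched, so one of these gaps has just strictly decreased to zero. This happens at most once per layered state, so there are at most $n^2$ such epochs.

Charge every other epoch to an action of maximum slack on its cycle. Call the epoch *lucky* if its first $h$ steps multiply $\Phi$ by at most $1-n^{-3}$. By Lemma 3, each epoch is lucky with conditional probability at least $p^h$.

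Fix an action with slack $\sigma>0$. At the first epoch charged to it, $\Phi\le n^2\sigma/\tau$ by Lemma 2(a). After the first $h$ steps of the $M$-th lucky epoch charged to it, where $M=\lceil4n^3\ln n\rceil$, we have $\Phi\le\sigma/(n^2\tau)$. By Lemma 2(b), from the end of that epoch all gaps are less than $\sigma/(n\tau)$. By Lemma 2(a), no cycle of this type ever uses the action again. So the expected number of epochs charged to it is at most $Mp^{-h}$.

The expected total number of epochs is therefore at most $mn^{h+1}(n^2+nmMp^{-h})$. Multiplying by $h+2nm/p$ gives the bound. □

### Proof of Lemma 4

**The SQM.** Let $\eta=1/(4^k\Gamma)$ and $\delta=\eta^3$. The two experts have expertise $\delta$ and correctness $1$, and all other nodes have expertise $0$. The last forward edge of each lane $(j,0,\phi)$ has response rate $1-\delta2^j$. Every other edge of cost $c$ has rate $(1-\eta)^c$. Some edges are undiscounted for now, but every cycle has slope below one, so all values are well defined.

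On a ring with number $M$, the expert has value
$$\frac{\delta}{1-(1-\delta)\prod_{j:\beta_j(M)=0}(1-\delta2^j)}=\frac{1+O(\delta2^k)}{2^k-M}.$$
A lasso with cost $c$ and ring number $M$ therefore has value
$$\frac{(1-\eta)^c\,(1+O(n\delta2^k))}{2^k-M}.$$
Here $n\delta2^k=o(\eta)$ and $c<\Gamma$, so $(1-\eta)^c\ge1-4^{-k}$. Consecutive numbers $M$ change the value by a factor of at least $1+2^{-k}$. This proves (P1). Every node can reach a ring with number $2^k-1$, so the formula also proves the two final claims, with strict inequality.

**The common-discount DMDP.** Let $\varepsilon=1/(n^22^k)$ and $\delta=\varepsilon/(n\Gamma)$, and use the discount factor $1-\delta$. An edge of cost $c$ has reward $-c$. The last forward edge of a lane $(j,\beta,\phi)$ has the additional reward $\varepsilon\beta2^j$. If $l_0\le n$ is the common ring length, a lasso with cost $c$ and ring number $M$ has value
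$$\frac{\varepsilon M}{\delta l_0}-c+O(n\varepsilon2^k+n\delta\Gamma)=\frac{n\Gamma}{l_0}M-c+o(1).$$
Since $c\le\Gamma-1$, (P1) follows.

**The gates.** In both models, the edges $g_i\to g_{i+1}$, $g_i\to g_i'$ and $g_i'\to g_{i+1}'$ all carry the same map. So, for a walk from one gate node to $\bar z$, it makes no difference where it leaves the gate.

Assume the hypothesis of (P3), and suppose no node after $g_i$ is open. Let $E$ be the value offered by the exit of $g_i$, and let $C$ be the ring in (P3), based at $g_i$. By (P1), $E$ exceeds the fixed point of $f_C$. The forward edge of $g_i$ offers this fixed point if no gate node is open. Otherwise it offers $f_C(E)$, by the preceding paragraph. Both are less than $E$.

Now perturb the exit of each $g_i$ by a small $\theta>0$. In the SQM, multiply its rate by $1-\theta i$. In the DMDP, subtract $\theta i$ from its reward. An earlier exit is then strictly better than a later one. In the SQM this holds because $P_{\bar z}>0$. In the DMDP it holds because $i'(1-\delta)^{i'-i}>i$ for $i<i'\le G$. This proves (P2), and with it the remaining case of (P3).

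Finally, in the SQM, multiply all rates by $1-\theta'$ to obtain $\lambda<1$. At each perturbation, the claims already proved form a finite set of strict inequalities, so they survive if the perturbation is small enough. Their margins are at least $2^{-\mathrm{poly}(n)}$, because the values are rationals of polynomial length. The values also have Lipschitz constant $2^{\mathrm{poly}(n)}$ in the perturbation. Hence $\theta$ and $\theta'$ can have polynomial length. □

### Proof of Lemma 5

Proposition 1 and (P1) give three rules for a step from a proper policy.

(D1) A node $v$ switches to $v'$ only if $\rho(v')-\mathrm{cost}(v,v')\ge\rho(v)$ before the step.

(D2) The new policy is proper, and no rank decreases.

(D3) After a step in which $v$ is active, $\rho(v)$ is at least the old $\rho(v')-\mathrm{cost}(v,v')$, for each neighbor $v'$.

To see properness in (D2), note that every edge of the new policy satisfies the inequality in (D1). Summing around a cycle shows that its cost is zero.

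An open stop of a safe line cannot switch while a later node of the line is open. For gates this is (P2). For wires, later exits have the same target and higher cost, so (D1) applies. For lanes, every later exit costs more, because $\Lambda>2L$, and its target has no higher rank, so (D1) applies again.

Thus, among the first $u$ stops, those that switch make their first switches in the order $u,u-1,\dots$, at strictly increasing steps. By (R2), at most $KB$ of these first switches occur in one round. □

### Proof of Lemma 6

The *phase* consists of the steps up to and including the first one that creates a cycle. Round $0$ is the round containing its first step. We consider only rounds $0,\dots,R-1$, and show that the phase ends within them. Statements about ranks refer to the policy before a step of the phase. Superscripts indicate halves.

During the phase all ranks are at most $\Gamma N$. By (D2), the ring of $T$ persists. Define the *deficit* $d(v)=\Gamma N-\rho(v)\ge0$, which never increases. The deficit of an edge $(v,v')$ is $\mathrm{cost}(v,v')+d(v')$. By (P1), a node prefers an edge of smaller deficit.

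A route from the track of $S$ either stays on that track, ending in $C(N-1)$, or leaves it at a cost of at least $3\Lambda+1$. Hence
$$d(v)\ge d_0:=3\Lambda+1\quad\text{for every }v\text{ on the track of }S. \tag{A.1}$$

**Step 1: Rounds 0 and 1.** The heads of the wires of $S$ stay open, by (C4) and Lemma 5. We claim that the following also remain true.

(a) The common wire of $T$ points forward.

(b) The route from $J_0^S$ to $z^S$ is unchanged, and all other lanes of $S$ have open heads.

(c) For each idle lane $\ell$ of $T$, the route from $y_\ell^T$ leads through OR nodes to a head on the route in (b).

Suppose they have held so far. Then $\rho(o_*^T)=\rho(z^S)$, while every wire head of $S$ has rank $\rho(z^S)-2\Lambda-1$. So (a) persists by (D1).

All lanes of $S$ are safe, so the open heads in (b) stay open by (C2) and Lemma 5. Those heads, and all exits from lanes of $S$, offer rank below $\rho(z^S)$. No node on the route in (b) can therefore switch.

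An OR node of $T$ has rank $\rho(z^S)$ if it leads to a head on that route, and lower rank otherwise. By (D1), a node of the first kind can switch only to another node of that kind or to such a head. So (c) persists.

By (b) and (P3), every gate node of $S$ prefers its exit throughout these two rounds. The whole gate is therefore open at the end of round $1$, and the old ring of $S$ is not re-created.

**Step 2: The idle lanes of $T$ remain broken.** Let $\ell$ be an idle lane of $T$. In rounds $0$ and $1$, the route from $o_\ell^T$ either exits to $z^T$ at cost below $3\Lambda$, or reaches $y_\ell^T$. By (A.1) and (c), in both cases $\rho(o_\ell^T)\ge\rho(z^S)=\rho(o_*^T)$. So $\ell$ is safe.

Throughout the phase, the $i$-th node of any veto wire of $T$ prefers its exit, which has deficit $2\Lambda+i$. Its forward edge leads either to a costlier exit or to the track of $S$. So these wires are entirely open from the end of round $1$ onward, and $d(o_\ell^T)=2\Lambda+1$. The route from $o_*^T$ either takes an exit of its wire or reaches $z^S$, so $d(o_*^T)\ge2\Lambda+1$.

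Thus the idle lanes of $T$ are safe throughout the phase. By Lemma 5, their first $2L/3-RKB=L/3$ stops stay open. In particular, no ring is created in $T$.

**Step 3: Preparing the lanes of $S$.** Since $G>(3K+3)KB$, Lemma 5 keeps $g_1^S$ open from the end of round $1$ through round $3K+4$. So the phase lasts beyond round $3K+4$. Call the $(N+1)$-lanes of $S$ *right*, and its other lanes *wrong*.

For a wrong lane $\ell$, (4.1) gives a path of OR nodes from $y_\ell^S$ to a head on the ring of $T$. By (R1) and (D3), $d(y_\ell^S)=0$ after round $1$. The same two rules carry a bound on deficits backward through $B$ nodes of a line per round. So after round $3K+1$,
$$d(o_*^S)=0,\qquad d(o_\ell^S)=0\ \text{ for every wrong lane }\ell .$$

From then on, wrong lanes are safe. In a wrong lane of stage $j$, the exit of $s_i$ has deficit $(j+3)\Lambda+i$. While $g_1^S$ is open, the forward edge of $s_i$ leads to a later exit of the lane, an exit of a later stage, or the exit of $g_1^S$. Each of these has larger deficit. So all stops of wrong lanes are open after round $3K+2$. By Lemma 5, their first $2L/3$ stops stay open to the end of the phase. The only ring that can be created is therefore $C(N+1)$ in $S$.

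Let $\ell$ be a right lane of stage $j$. The route from $o_\ell^S$ either takes an exit of its wire or, by (4.1), reaches the open head of an idle lane of $T$. Hence $d(o_\ell^S)\ge2\Lambda$, and the exit of each $s_i$ has deficit at least $(j+5)\Lambda$. The exit of $t_i$ has deficit $(j+4)\Lambda-i$. By (D3), we obtain in turn
$$\begin{aligned}
d(t_i)&\le(j+4)\Lambda-i&&\text{after round }3K+2,\\
d(s_i)&\le(j+4)\Lambda-i&&\text{after round }3K+3,\\
d(t_i)&\le(j+4)\Lambda-i-1&&\text{after round }3K+4,\text{ for }i<L .
\end{aligned}$$
From then on, every node of a right lane other than $t_L$ points forward.

Finally, after round $3K+1$, the exit of the $i$-th node of the common wire of $T$ has deficit $2\Lambda+i$. Its forward edge leads to a costlier exit or to $z^S$. So this wire is entirely open from the end of round $3K+2$ onward.

**Step 4: Closing the ring.** Suppose the phase has not yet ended. The head of the wrong lane of stage $0$ has deficit $d_0$. So $d(J_0^S)=d_0$ after round $3K+4$. After $7K^2$ further rounds, all gate nodes of $S$ and $z^S$ have deficit $d_0$.

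In the next round, the sequence $F$ carries this deficit through the right lanes and the trees of stages $k,\dots,0$. By (A.1), every node of $C(N+1)$ in $S$ now has deficit exactly $d_0$.

For each node of this ring other than $J_0^S$, any edge leaving the ring has deficit greater than $d_0$. Such an edge is a gate exit, an exit of a right lane, or a tree edge leading to an open head in a stage $j\ge1$. So all these nodes point along the ring and cannot switch.

A switch by $J_0^S$ would close the ring and raise its rank to $\Gamma(N+1)$. By (P1) and Proposition 1, that switch is improving, so it occurs in the next round. The phase therefore ends by round $7K^2+3K+6\le R-1$.

**Step 5: The new level.** We check the conditions with $T$ and $S$ exchanged. By (D1), after the last step every node that had deficit zero points along a zero-cost edge to a node that had deficit zero.

The idle lanes of $T$ have open heads, so the ring of $T$ survives. This gives (C1). The same observation, applied to the common wire of $S$ and to the nodes $y_\ell^S$ of wrong lanes, gives (C3). Steps 2 and 3 give (C2) and (C4). □

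### Proof of Theorem 2

We first construct a policy at level $2$. Select $C(2)$ in $T$ and $C(1)$ in $S$. Let the common wire of $T$ point forward, and open all other wire nodes and all nodes of idle lanes. Each OR node that can reach a head on the other half's ring points toward one. Other choices are arbitrary. Every route ends in one of the two rings, and (4.1) gives (C3).

Suppose the first $R2^k$ rounds are regular. By Lemma 6, the process visits levels $2,3,\dots,2^{k-1}$ in order. This takes at least $2^{k-2}$ policy changes and at least $2^{k-2}$ whole rounds. No ring with number above $2^{k-1}$ appears during this time. By Lemma 4, all these policies are suboptimal, and in the SQM their values are as claimed.

It remains to establish regularity. In each case, take the largest power of two $k$ for which the network fits in $n$ nodes, and pad it.

(i) Take $B=K=1$, so $k=\Theta(n)$. The pass lists $F$ first and then the remaining nodes, with each line in forward order. Each pass is a round. Property (R1) is immediate, and (R2) holds because $F$ contains no stop.

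(ii) Take $K=18$ and $B=\max\{|F|,8k\}$, so $k=\Theta(\sqrt n)$. A round consists of $\lceil2B/q\rceil$ steps. Scanning a round greedily shows that it contains a given sequence of $u$ nodes with probability $\Pr[X\ge u]$, where $X$ is binomial with mean in $[2B,3B]$. Chernoff bounds give
$$\Pr[X<B]\le e^{-B/4},\qquad\Pr[X\ge18B]\le2^{-18B}.$$
Regularity concerns at most $2n+1$ sequences per round. The failure probability is thus at most $(2n+1)R2^ke^{-B/4}$, which is at most $2^{-k}$ for large $k$.

(iii) Use the same $K$ and $B$, and let a round consist of $B$ passes. Then (R1) always holds. A sequence of $u=18B+1$ distinct nodes is contained in a round only if it splits into $B$ consecutive blocks, possibly empty, each appearing in order in its own pass. Under a random labeling, a split with block sizes $u_1,\dots,u_B$ has this property with probability $\prod_i1/u_i!$. Summing over splits gives
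$$B^u/u!\le(e/18)^{u}\le e^{-B/4}.$$
The union bound of (ii) applies. □

### Proof of Corollary 1

The upper bounds follow from Theorem 1 with $p=1/n^2$ and $p=1/m$.

On a network with at most two neighbors per node, each two-neighbor node tests its unused edge with probability $1/(2n)$ per random trial. Random trials therefore behave as a $q$-random schedule with $q=1/(2n)$. Deleting the steps that change nothing gives exactly Random-Edge. Both lower bounds follow from Theorem 2(ii). □
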